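\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\rF}{\mathrm F}
\newcommand{\rJ}{\mathrm J}
\newcommand{\rD}{\mathrm D}
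\newcommand{\Imax}{\mathrm I_{\max}}
\newcommand{\Dmax}{\mathrm D_{\max}}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sD}{\mathsf D}
\newcommand{\RSP}{\mathrm{RSP}}

\title{\textbf{One-Shot Remote State Preparation up to an Additive Constant,\\ with and without Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In remote state preparation (RSP), Alice knows which state from a public list is wanted. She creates it in Bob's laboratory using classical communication and an arbitrary finite-dimensional entangled state. Bab Hadiashar, Nayak, and Renner [IEEE Trans.\ Inf.\ Theory, 2018] bounded the one-shot communication complexity of this task by smoothed entropic quantities. Their upper and lower bounds use different smoothing parameters, can be arbitrarily far apart, and do not characterize exact preparation.

We determine the complexity up to a universal additive constant, for every finite list of finite-dimensional states and every error. At error $\epsilon>0$ in purified distance, the average-case and worst-case complexities exceed a max-information smoothed by the same $\epsilon$, rounded up, by at most nine bits. At error zero a second quantity enters, a fractional covering number of the supports of the states, and the corresponding gap is at most ten bits.

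In particular, an arbitrary pure state of $n$ qubits can be prepared exactly and with certainty by one message of $n+9$ bits, whereas $n$ bits are necessary. With a larger additive constant, $O(n^2)$ ebits suffice.
\end{abstract}

\section{Introduction}

Teleportation~\cite{Tele} moves an unknown state of $n$ qubits from Alice to Bob at the price of $2n$ classical bits and some shared entanglement. Lo~\cite{Lo} asked how much communication can be saved when Alice knows the state. In the resulting task, \emph{remote state preparation}, the parties agree on a family of states $(Q(x):x\in S)$. Alice is given $x$, and Bob has to end up with $Q(x)$, or an approximation of it, by local operations and classical communication (LOCC). The task is also known as entanglement-assisted simulation of the classical-quantum channel $x\mapsto Q(x)$.

Lo conjectured that preparing an arbitrary pure state exactly still takes $2n$ bits. Leung and Shor~\cite{LS} proved this for one-way protocols that are \emph{oblivious}, meaning that Bob obtains nothing beyond one copy of the state. About $n$ bits are enough if a small error is allowed~\cite{BDSSTW,BHLSW}. Lalonde~\cite{Lal} recently showed that $n$ bits are enough without any error if the amplitudes are real. For exact preparation of arbitrary pure states, we know of no published bound below $2n$.

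General families were studied in the one-shot setting by Jain~\cite{Jain}, and then by Bab Hadiashar, Nayak, and Renner~\cite{BNR}. The main theorem of Ref.~\cite{BNR} bounds the average-case complexity in terms of smooth max-information, and the worst-case complexity in terms of
\[
\rD^\epsilon(Q)\ :=\ \min_\sigma\max_{x\in S}\Dmax^\epsilon(Q(x)\|\sigma).
\]
The upper bounds come from the rejection sampling protocol of Jain, Radhakrishnan, and Sen~\cite{JRS}. That protocol fails with some probability $\delta$ and spends about $\log\ln(1/\delta)$ extra bits. The failure also uses up part of the permitted error, so the upper bounds have a smaller smoothing parameter than the lower bounds.

Later work on channel simulation has narrowed the mismatch. With non-signalling assistance, max-information gives the cost exactly~\cite{CLMW,DW,FWTB}. Oufkir, Fawzi, and Berta~\cite{OFB} round a non-signalling strategy to an entanglement-assisted one, with additional error $\delta$ and about $\log\ln(1/\delta)$ additional bits. Berta and Cheng~\cite{BC} bound the cost for every quantum channel by a hypothesis testing information $\mathrm I_{\mathrm H}$ at two nearby error values. They show that for this quantity the shift between the two values cannot be removed. For flat states (normalized projections), Kundu and Lalonde~\cite{KL} obtain nearly optimal entanglement cost with $O(\log(1/\epsilon))$ additional bits.

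Table~\ref{tab} collects the bounds closest to ours. The mismatch matters, because an arbitrarily small change in a smoothing parameter can change the smoothed quantity by an arbitrarily large amount (Section~\ref{sec-compare}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Setting & Lower bound & Upper bound\\ \hline\hline
Average-case error $\epsilon$ \cite{BNR} & $\Imax^{\epsilon}$ & $\Imax^{\epsilon/(2\sqrt2)}+\log\ln\frac8{\epsilon^2}+2$\\ \hline
Worst-case error $\epsilon$ \cite{BNR} & $\rD^{\sqrt{2(\epsilon^2+\delta)}}-O(\log\frac2\delta)$ & $\rD^{\epsilon/\sqrt{1+\epsilon^2}}+\log\ln\frac2{\epsilon^4}+3$\\ \hline
Worst-case error $\epsilon$, one-way \cite{BC} & $\mathrm I_{\mathrm H}^{1-\epsilon^2-\delta}-2\log\frac1\delta$ & $\big\lceil\mathrm I_{\mathrm H}^{1-\epsilon^2}+\log\frac{1+\epsilon}{1-\epsilon}\big\rceil$\\ \hline
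Exact, pure, one-way oblivious \cite{LS} & $2n$ & $2n$\\ \hline
Exact, pure, real amplitudes \cite{Lal} & $n$ & $n$\\ \hline
Exact, pure \cite{Tele,Lo} & $n$ & $2n$\\ \hline
\end{tabular}
\caption{Earlier bounds, in bits. The last three rows concern states of $n$ qubits.}\label{tab}
\end{table}

\subsection{Our results}

We work in the model of Ref.~\cite{BNR}. All Hilbert spaces are finite dimensional, the shared state is otherwise unrestricted, and the bits sent in both directions are counted. We write $\sQ_p^*(\RSP(S,Q),\epsilon)$ and $\sQ^*(\RSP(S,Q),\epsilon)$ for the average-case and worst-case communication complexities.

For a family $R=(R(x):x\in S)$ of states, its \emph{max-information} is
\[
\rJ(R)\ :=\ \min_\sigma\max_{x}\Dmax(R(x)\|\sigma)\ =\ \log\min\{\Tr\omega:\ \omega\ge R(x)\text{ for all }x\}.
\]
We smooth it according to the two error criteria:
\begin{align*}
\rJ_p^\epsilon(Q)\ &:=\ \min\Big\{\rJ(R):\ \textstyle\sum_xp_x\,\rF(R(x),Q(x))\ge\sqrt{1-\epsilon^2}\Big\},\\
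\rJ^\epsilon(Q)\ &:=\ \min\Big\{\rJ(R):\ \rF(R(x),Q(x))\ge\sqrt{1-\epsilon^2}\text{ for all }x\Big\}.
\end{align*}
These are known quantities. The first smooths with the input marginal held fixed, as in Ref.~\cite{ABJT}. The second equals $\max\{0,\rD^\epsilon(Q)\}$ (Proposition~\ref{prop-compare}). For exact preparation we also need the \emph{support covering number}
\begin{equation}\label{eq-gamma}
\Gamma(Q)\ :=\ \min\Big\{\sum_{\cW}\mu_{\cW}\dim\cW:\ \ \sum_{\cW}\mu_{\cW}\dim\big(\cW\cap\supp Q(x)\big)\ge1\text{ for all }x\Big\},
\end{equation}
where $\mu$ assigns non-negative weights to finitely many subspaces $\cW$ of the output space.

\begin{theorem}\label{thm-main}
Let $S$ be a finite non-empty set, let $Q(x)$, $x\in S$, be states on a finite-dimensional space $\cH$, and let $p$ be a probability distribution on $S$.
\begin{enumerate}
\item For every $\epsilon\in(0,1]$,
\[
\ceil{\rJ_p^\epsilon(Q)}\ \le\ \sQ_p^*(\RSP(S,Q),\epsilon)\ \le\ \ceil{\rJ_p^\epsilon(Q)}+9 .
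\]
\item For every $\epsilon\in(0,1]$,
\[
\ceil{\rJ^\epsilon(Q)}\ \le\ \sQ^*(\RSP(S,Q),\epsilon)\ \le\ \ceil{\rJ^\epsilon(Q)}+9 .
\]
\item With $\rJ_{\mathrm{ex}}(Q):=\max\{\rJ(Q),\log\Gamma(Q)\}$,
\[
\ceil{\rJ_{\mathrm{ex}}(Q)}\ \le\ \sQ^*(\RSP(S,Q),0)\ \le\ \ceil{\rJ_{\mathrm{ex}}(Q)}+10 .
\]
\end{enumerate}
The upper bounds are achieved by one-way protocols. The lower bounds hold for all two-way protocols with finite-dimensional entanglement.
\end{theorem}

Parts 1 and 2 remove from Ref.~\cite[Theorem 1.1]{BNR} both the change of smoothing parameter and the additive terms that depend on the error. Part 3 extends the characterization to the remaining value $\epsilon=0$. It covers average-case error zero as well, on restricting $S$ to the support of $p$. The term $\Gamma$ cannot be dropped: there are families that cost at most ten bits at every positive error and arbitrarily many bits at error zero (Section~\ref{sec-exact}).

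All three upper bounds rest on the following protocol. Its set of inputs is infinite, and Alice's measurement may be any function of her input.

\begin{theorem}\label{thm-subspace}
For all integers $1\le k\le d$ there is a one-way LOCC protocol, using a finite-dimensional maximally entangled state and at most $476\,d/k$ possible messages, with the following property. When Alice is given any subspace $\cV\subseteq\C^d$ of dimension at least $k$, Bob's output is a state supported in $\cV$.
\end{theorem}

For $k=1$ this is exact preparation of an arbitrary pure state with $476\,d$ messages, and $d$ messages are necessary. So the exact cost of an $n$-qubit pure state lies between $n$ and $n+9$ bits, when obliviousness is not required and the entanglement is not limited.

The main step in the proof reduces the error of a protocol from a small constant to an arbitrarily small value, while multiplying the number of messages by only six. Many copies of the protocol are indexed by the vectors of six Fourier bases. These vectors are redundant enough to resolve the identity even after those of the failing copies are erased. The weights in such a resolution may be negative, but their averages over the failure pattern are not, and only the averages enter Alice's measurement. A separate identity with signed coefficients then cancels the remaining error.

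\subsection{Organization}

Section~\ref{sec-prelim} fixes notation and states the results we use. Sections~\ref{sec-approx} and~\ref{sec-zero} derive Theorem~\ref{thm-main} from Theorem~\ref{thm-subspace}. Section~\ref{sec-obs} contains comparisons, examples, and consequences. Theorem~\ref{thm-subspace} is proved in Section~\ref{sec-subspace}, using a quadrature lemma whose proof is in Appendix~\ref{app}. Section~\ref{sec-concl} lists some open questions.

\section{Preliminaries}\label{sec-prelim}

\subsection{Some basic notions}

We write $\log$ for the binary logarithm, $[t]$ for $\{1,\dots,t\}$, $\sD(\cH)$ for the set of states on $\cH$, and $\|\cdot\|$ for the operator norm. ``Positive'' means positive semidefinite. For numbers $a,b$, the notation $a\le T\le b$ means $aI\le T\le bI$.

The fidelity is $\rF(\rho,\sigma)=\Tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$, and the purified distance is $\sqrt{1-\rF^2}$. Fidelity is concave and increasing in each argument, and channels do not decrease it. The max-relative entropy is $\Dmax(\rho\|\sigma)=\min\{\lambda:\rho\le2^\lambda\sigma\}$, and $\Imax(A:B)_\rho=\min_\sigma\Dmax(\rho_{AB}\|\rho_A\otimes\sigma_B)$. As in Ref.~\cite{BNR}, the smooth versions $\Dmax^\epsilon$ and $\Imax^\epsilon$ minimize over subnormalized states within purified distance $\epsilon$ of $\rho$.

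We use two results on random unitaries. The second is needed only for the entanglement bound in Corollary~\ref{cor-flat}.

\begin{theorem}[Collins~\cite{Col}; see {\cite[Theorem 2.2]{CN}}]\label{thm-collins}
Fix $\alpha\in(0,1/2)$. Let $P$ be a projection of rank $\alpha r$ on $\C^r$ and let $W$ be a Haar random unitary on $\C^r$. As $r\to\infty$, the norm $\|PWPW^*\|$ converges in probability to $2\sqrt{\alpha(1-\alpha)}$.
\end{theorem}

\begin{theorem}[Aubrun~\cite{Aub}]\label{thm-aubrun}
For every $d$ there are $M=O(d)$ unitaries $W_1,\dots,W_M$ on $\C^d$ such that $\frac12\le\frac dM\sum_mW_m\rho W_m^*\le\frac32$ for all $\rho\in\sD(\C^d)$.
\end{theorem}

\subsection{LOCC protocols}

In a protocol for $\RSP(S,Q)$, the parties start with a state independent of $x$, and only Alice receives $x$. They alternate local operations and classical messages, and Bob outputs a state $R(x)\in\sD(\cH)$. This is the state averaged over all measurement outcomes. The worst-case error is at most $\epsilon$ if $\rF(R(x),Q(x))\ge\sqrt{1-\epsilon^2}$ for every $x$. The average-case error is at most $\epsilon$ if this inequality holds on average under $p$. The complexities $\sQ^*$ and $\sQ_p^*$ are the least numbers of bits exchanged by such protocols. A one-way protocol with $M$ possible messages costs $\ceil{\log M}$ bits.

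For the lower bounds we use the standard product form of an LOCC protocol. Suppose $c$ bits are exchanged, so there are at most $2^c$ transcripts $z$. Give Alice a purification of the shared state, and restrict both parties to the Schmidt supports. The shared state is then $(I\otimes\sqrt\tau)\sum_{i=1}^r\ket i\ket i$ for an invertible $\tau\in\sD(\C^r)$.

Along a transcript $z$, each party applies a completely positive map that does not increase the trace. Let $0\le X_z^x\le I$ be the effect operator of Alice's map. Write Bob's map, which does not depend on $x$, as $\rho\mapsto\Tr_E L_z\rho L_z^*$, where $L_z:\C^r\to\cH\otimes\C^e$ is a contraction and $E$ denotes the second factor. Then
\begin{equation}\label{eq-form}
R(x)\ =\ \sum_z\Tr_E\Big(L_z\sqrt\tau\,(X_z^x)^{\mathsf T}\sqrt\tau\,L_z^*\Big),
\qquad\qquad \sum_zX_z^x\otimes L_z^*L_z\ =\ I\otimes I .
\end{equation}
The second identity holds because the transcript probabilities sum to one whichever state on $\C^r\otimes\C^r$ the protocol is run on.

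\subsection{Remote state preparation by rejection sampling}\label{sec-jrs}

We recall the basic step of the protocol in Ref.~\cite{JRS}. Suppose $R(x)\le K\sigma$ for states $R(x)$ and $\sigma$. Then $\sigma$ has a purification
\[
\sqrt{1/K}\,\ket0\ket{\phi_x}+\sqrt{1-1/K}\,\ket1\ket{\phi'_x}
\]
in which $\ket{\phi_x}$ purifies $R(x)$ and the first qubit is Alice's. She can turn any fixed shared purification of $\sigma$ into this one by a local isometry. She then measures the first qubit. With probability exactly $1/K$ this \emph{trial succeeds}, and Bob's register is left in the state $R(x)$.

\section{Average-case and worst-case communication complexity}\label{sec-approx}

\subsection{An upper bound}

Instead of running few trials and naming a successful one, Alice runs very many. She then uses Theorem~\ref{thm-subspace} to steer Bob to some member of the set of successful trials.

\begin{lemma}\label{lem-select}
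For every $K\ge1$ and $f_0>0$ there is $f\in[0,f_0]$ with the following property. Every family $R$ with $\rJ(R)\le\log K$ has a one-way protocol in which Alice aborts with probability exactly $f$ before sending anything. If she does not abort, she sends one of at most $496K$ messages, and Bob's output is $R(x)$.
\end{lemma}

\begin{proof}
The parties run $t$ independent trials. Let $G\subseteq[t]$ be the set of successful ones, and put $k=\ceil{0.96\,t/K}$. Alice aborts if $|G|<k$. The probability $f$ of this event depends only on $t$ and $K$, and tends to zero as $t\to\infty$. Fix $t$ so that $f\le f_0$.

If $|G|\ge k$, the parties run the protocol of Theorem~\ref{thm-subspace} on fresh registers, with $d=t$ and $\cV=\operatorname{span}\{\ket i:i\in G\}$. Bob measures its output in the standard basis and obtains some $i\in G$. He outputs his register from trial $i$. Given $G$, this register is in the state $R(x)$ and is independent of the fresh registers. The number of messages is at most $476\,t/k\le496K$.
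\end{proof}

\begin{theorem}
The upper bounds in parts 1 and 2 of Theorem~\ref{thm-main} hold.
\end{theorem}

\begin{proof}
Let $R$ attain the minimum defining $\rJ_p^\epsilon(Q)$ or $\rJ^\epsilon(Q)$, as appropriate. Let $K_0=2^{\rJ(R)}\ge1$, and choose $\omega$ of trace $K_0$ with $\omega\ge R(x)$ for all $x$. Put
\[
s=\frac1{100\dim\cH},\qquad R'(x)=(1-s)R(x)+sQ(x).
\]
Since $R'(x)\le\omega+sI$, Lemma~\ref{lem-select} applies to $R'$ with $K=1.01K_0$. In place of aborting, let Alice send an arbitrary message. By concavity, the fidelity of Bob's output with $Q(x)$ is at least
\[
(1-f)\big[(1-s)\,\rF(R(x),Q(x))+s\big].
\]
As $\epsilon>0$, we have $(1-s)\sqrt{1-\epsilon^2}+s>\sqrt{1-\epsilon^2}$. So for small enough $f$ the error is at most $\epsilon$, on average or in the worst case respectively. Whatever $f$ is, the number of messages is at most $501K_0<2^9K_0$.
\end{proof}

\subsection{A lower bound}

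The next statement is the case $\epsilon=0$ of Ref.~\cite[Theorem 3.3]{BNR}. We include a short proof.

\begin{lemma}\label{lem-lb}
If a protocol exchanges $c$ bits and has outputs $R(x)$, then $c\ge\rJ(R)$.
\end{lemma}

\begin{proof}
Since $X_z^x\le I$, Eq.~\eqref{eq-form} gives $R(x)\le\sum_z\Tr_E L_z\tau L_z^*$. The right side does not depend on $x$ and has trace at most $2^c$.
\end{proof}

The outputs of a protocol with error at most $\epsilon$ are feasible in the definition of $\rJ_p^\epsilon(Q)$ or $\rJ^\epsilon(Q)$. As $c$ is an integer, this completes the proof of parts 1 and 2.

\section{Zero-error communication complexity}\label{sec-zero}

Throughout this section, $\cV_x=\supp Q(x)$. A subspace $\cW$ enters Eq.~\eqref{eq-gamma} only through the integers $\dim\cW$ and $\dim(\cW\cap\cV_x)$, which take finitely many values. Hence Eq.~\eqref{eq-gamma} is a finite linear program with integer data, and it has a rational optimal solution.

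\subsection{An upper bound}

When Alice would abort, she now switches to a second protocol that at least respects the supports. The error this introduces is subtracted from the target in advance.

\begin{theorem}\label{thm-zero-ub}
There is an exact one-way protocol for $\RSP(S,Q)$ with at most $501\cdot2^{\rJ(Q)}+476\,\Gamma(Q)$ messages.
\end{theorem}

\begin{proof}
Take an optimal solution $\mu_{\cW}=n_{\cW}/k$ of Eq.~\eqref{eq-gamma}, with integers $n_{\cW}$ and $k$. The external direct sum $\cH'=\bigoplus_{\cW}\cW^{\oplus n_{\cW}}$ has dimension $k\,\Gamma(Q)$. Its subspace $\bigoplus_{\cW}(\cW\cap\cV_x)^{\oplus n_{\cW}}$ has dimension at least $k$. Run the protocol of Theorem~\ref{thm-subspace} on this subspace. Then let Bob measure which summand his output lies in, and embed that summand in $\cH$. This \emph{backup protocol} has at most $476\,\Gamma(Q)$ messages, and its output $\xi_x$ is supported in $\cV_x$.

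Let $\lambda>0$ be the least non-zero eigenvalue of any $Q(x)$. Let $f$ be given by Lemma~\ref{lem-select} for $K=1.01\cdot2^{\rJ(Q)}$ and $f_0=\min\{\lambda,1/101\}$. Then $f\xi_x\le Q(x)$, so
\[
R(x)\ :=\ \frac{Q(x)-f\,\xi_x}{1-f}
\]
is a state. Moreover $R(x)\le1.01\,Q(x)$, so $\rJ(R)\le\log K$.

The parties run the protocol of Lemma~\ref{lem-select} for $R$. In place of aborting, Alice runs the backup protocol, on separate registers and with a separate set of messages. Bob's output is $(1-f)R(x)+f\xi_x=Q(x)$.
\end{proof}

Since $501+476<2^{10}$, the upper bound in part 3 follows.

\subsection{A lower bound}

By Lemma~\ref{lem-lb}, it remains to prove the bound involving $\Gamma$. We first split a subspace of a tensor product by Gaussian elimination.

\begin{lemma}\label{lem-split}
For every subspace $\cZ\subseteq\cH\otimes\C^e$ there are subspaces $\cW_1,\dots,\cW_e\subseteq\cH$ such that $\sum_i\dim\cW_i=\dim\cZ$ and, for every subspace $\cV\subseteq\cH$,
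\[
\dim\big(\cZ\cap(\cV\otimes\C^e)\big)\ \le\ \sum_i\dim(\cW_i\cap\cV).
\]
\end{lemma}

\begin{proof}
View a vector in $\cH\otimes\C^e$ as a list of $e$ components in $\cH$. Let $\cZ_i$ consist of the vectors in $\cZ$ whose components after the $i$th vanish. Let $\cW_i(\cZ)$ be the image of $\cZ_i$ under taking the $i$th component. This map has kernel $\cZ_{i-1}$, so $\sum_i\dim\cW_i(\cZ)=\dim\cZ$. Apply the same identity to $\cZ'=\cZ\cap(\cV\otimes\C^e)$, and note that $\cW_i(\cZ')\subseteq\cW_i(\cZ)\cap\cV$.
\end{proof}

\begin{theorem}
If an exact protocol for $\RSP(S,Q)$ exchanges $c$ bits, then $2^c\ge\Gamma(Q)$.
\end{theorem}

\begin{proof}
Apply the linear map $X\otimes Y\mapsto Y\sqrt\tau X^{\mathsf T}$ to the second identity in Eq.~\eqref{eq-form}. This gives $\sum_zL_z^*L_z\sqrt\tau(X_z^x)^{\mathsf T}=\sqrt\tau$. Since $\tau$ is invertible,
\[
r\ \le\ \sum_z\rank\big(L_z\sqrt\tau\,(X_z^x)^{\mathsf T}\big).
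\]
The range of $L_z\sqrt\tau(X_z^x)^{\mathsf T}$ is the support of the positive operator $L_z\sqrt\tau(X_z^x)^{\mathsf T}\sqrt\tau L_z^*$. By Eq.~\eqref{eq-form} and exactness, the partial trace of this operator is at most $Q(x)$. Hence the range lies in $\ran L_z\cap(\cV_x\otimes\C^e)$.

Let $\cW_{z,i}$ be the subspaces given by Lemma~\ref{lem-split} for $\ran L_z$. They do not depend on $x$, and
\[
\sum_{z,i}\dim(\cW_{z,i}\cap\cV_x)\ \ge\ r\quad\text{for all }x,
\qquad\qquad
\sum_{z,i}\dim\cW_{z,i}\ =\ \sum_z\rank L_z\ \le\ 2^cr .
\]
Giving weight $1/r$ to each $\cW_{z,i}$ is therefore feasible in Eq.~\eqref{eq-gamma}, with value at most $2^c$.
\end{proof}

\section{Some observations}\label{sec-obs}

\subsection{A comparison with earlier bounds}\label{sec-compare}

We first express our quantities in the terms of Ref.~\cite{BNR}. Let $\rho(p)=\sum_xp_x\proj x_A\otimes Q(x)_B$.

\begin{proposition}\label{prop-compare}
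For $\epsilon\in[0,1]$ we have $\rJ^\epsilon(Q)=\max\{0,\rD^\epsilon(Q)\}$ and
\[
\Imax^\epsilon(A:B)_{\rho(p)}\ \le\ \rJ_p^\epsilon(Q)\ \le\ \Imax^{\epsilon/\sqrt2}(A:B)_{\rho(p)} .
\]
\end{proposition}

\begin{proof}
The lower bounds on $\rJ^\epsilon$ and $\rJ_p^\epsilon$ follow from the definitions. Suppose that $\tilde\rho_x\le K\sigma$ for subnormalized states $\tilde\rho_x$, a state $\sigma$, and $K\ge1$. The segment from $\tilde\rho_x$ to $K\sigma$ contains a state $R(x)$, and $\tilde\rho_x\le R(x)\le K\sigma$. Replacing $\tilde\rho_x$ by $R(x)$ does not decrease the fidelity with $Q(x)$. This proves the first claim.

By Ref.~\cite[Proposition 2.5]{BNR}, the smooth max-information of a classical-quantum state is attained at a normalized classical-quantum state. For smoothing parameter $\epsilon/\sqrt2$, write this state as $\sum_xq_x\proj x\otimes R(x)$, and let $\lambda$ be the value. There is a state $\sigma$ with $R(x)\le2^\lambda\sigma$ whenever $q_x>0$. Put $R(x)=\sigma$ for the other $x$. With $F_x=\rF(R(x),Q(x))$, the Cauchy--Schwarz inequality gives
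\[
\sum_xp_xF_x\ \ge\ \sum_xp_xF_x^2\ \ge\ \Big(\sum_x\sqrt{p_xq_x}\,F_x\Big)^2\ \ge\ 1-\frac{\epsilon^2}2\ \ge\ \sqrt{1-\epsilon^2}.
\]
So $\rJ_p^\epsilon(Q)\le\lambda$.
\end{proof}

For moderate $\epsilon$, the additive terms in Ref.~\cite{BNR} are smaller than nine. The loss from changing the smoothing parameter, however, is unbounded at every $\epsilon\in(0,1)$. An erasure channel shows this, much as in Ref.~\cite{BC}. Let
\[
Q(x)=(1-\epsilon^2)\proj0+\epsilon^2\proj x,\qquad x\in[t].
\]
Always outputting $\ket0$ has error $\epsilon$, so $\rJ^\epsilon(Q)=0$. If $R(x)\le K\sigma$ for all $x$, then $\bra xR(x)\ket x\le K/t$ for some $x$. For this $x$ we have $\rF(R(x),Q(x))\le\sqrt{1-\epsilon^2}+\epsilon\sqrt{K/t}$. Thus for every fixed $\delta<\epsilon$, we get $\rJ^\delta(Q)\ge\log t-O(1)$ as $t\to\infty$.

Some additive term is unavoidable in Theorem~\ref{thm-main}.

\begin{proposition}\label{prop-two}
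Let $t\ge4$. For each two-element set $x\subseteq[t]$, let $Q(x)$ be the uniform mixture of the basis states outside $x$. If $\epsilon<1/(2t^2)$, then $\sQ^*(\RSP(S,Q),\epsilon)\ge2$, although $\rJ^\epsilon(Q)\le\log\frac t{t-2}\le1$.
\end{proposition}

\begin{proof}
The bound on $\rJ^\epsilon$ holds because $Q(x)\le I/(t-2)$. Suppose one bit suffices. We may assume Alice sends it, as otherwise the output is independent of $x$. Let $(A_0^x,A_1^x)$ be her measurement. Let $(E_i)$ and $(F_j)$ be the measurements in which Bob decodes message $0$ or $1$, respectively, and reads his output in the standard basis. Angle brackets denote expectations in the shared state.

Given $i,j\in[t]$, choose $x$ containing both. The error bound implies $\langle A_0^x\otimes E_i\rangle\le\epsilon^2$ and $\langle A_1^x\otimes F_j\rangle\le\epsilon^2$. By the Cauchy--Schwarz inequality,
\[
|\langle I\otimes E_iF_j\rangle|\ \le\ |\langle A_0^x\otimes E_iF_j\rangle|+|\langle A_1^x\otimes E_iF_j\rangle|\ \le\ 2\epsilon .
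\]
Summing over $i$ and $j$ gives $1\le2t^2\epsilon$, a contradiction.
\end{proof}

\subsection{Exact vs.\ approximate preparation}\label{sec-exact}

The complexity can jump by any amount at $\epsilon=0$. Let $Q(1),\dots,Q(d)$ be pure states on $\C^d$ whose vectors are linearly independent, with $\|Q(x)-Q(1)\|\le1/d$. Then $Q(x)\le Q(1)+I/d$, so $\rJ(Q)\le1$, and ten bits suffice at every positive error. On the other hand, linear independence gives $\sum_x\dim(\cW\cap\supp Q(x))\le\dim\cW$ for every $\cW$. So $\Gamma(Q)\ge d$, and exact preparation needs $\log d$ bits.

For the families of all pure states and of all flat states of a given rank, exactness costs only a constant.

\begin{corollary}\label{cor-flat}
\begin{enumerate}
\item Exact preparation of the states $\Pi/k$, where $\Pi$ ranges over all rank-$k$ projections on $\C^d$, needs $\ceil{\log(d/k)}$ bits and is possible with $\ceil{\log(d/k)}+10$ bits.
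\item All pure states on $\C^d$, $d\ge2$, can be prepared exactly with $\log d+O(1)$ bits and a maximally entangled state of $O(\log^2d)$ ebits.
\end{enumerate}
\end{corollary}

\begin{proof}
The family in the first part has $\rJ=\log(d/k)$, so Lemma~\ref{lem-lb} gives the lower bound. The proof of Theorem~\ref{thm-zero-ub} uses finiteness of $S$ only to obtain the backup protocol and to ensure $\lambda>0$. Here Theorem~\ref{thm-subspace} is itself a backup protocol, and $\lambda=1/k$. So $977\,d/k$ messages suffice.

For the second part we use the terminology of Section~\ref{sec-subspace}. Take the unitaries of Theorem~\ref{thm-aubrun} and the decoders $\rho\mapsto W_m^*\rho W_m$. For $\cV=\C\ket\psi$, this scheme delivers $\frac dM\sum_mW_m\proj\psi W_m^*$. Apply Proposition~\ref{prop-round} with $M=O(d)$ and $q=d$.
\end{proof}

\section{On LOCC protocols for preparing a state in a subspace}\label{sec-subspace}

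This section proves Theorem~\ref{thm-subspace}.

\subsection{Preparation}

A \emph{scheme} of size $M$ on a space $\cK$ is a list of channels $\Lambda_1,\dots,\Lambda_M$ from $\cK$ to $\C^d$, called \emph{decoders}. Fix a subspace $\cV\subseteq\C^d$. A positive operator $A$ on $\cK$ is \emph{good} for a decoder $\Lambda$ if $\Lambda(A)$ is supported in $\cV$. The scheme \emph{delivers} $T$ if $T=\sum_mA_m$ with $A_m$ good for $\Lambda_m$. In all the constructions below, the delivered operators depend on $\cV$ but the schemes do not. We use three facts.

\begin{enumerate}
\item[(F1)] The operators delivered by a scheme form a convex cone.
\item[(F2)] Schemes of sizes $M_1$ and $M_2$ on $\cK_1$ and $\cK_2$ have a \emph{product} of size $M_1+M_2$ on $\cK_1\otimes\cK_2$. Each decoder acts on its own factor and discards the other. If the two schemes deliver $T_1$ and $T_2$, the product delivers $T_1\otimes Y$ and $Y'\otimes T_2$ for all positive $Y,Y'$.
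\item[(F3)] A scheme that delivers $I=\sum_mA_m$ yields a protocol with $M$ messages. The parties share a maximally entangled state on $\cK\otimes\cK$. Alice measures $(A_m^{\mathsf T})_m$ and sends the outcome $m$, and Bob applies $\Lambda_m$. His output $\sum_m\Lambda_m(A_m)/\dim\cK$ is supported in $\cV$.
\end{enumerate}

We begin with a scheme that delivers the identity up to a constant factor.

\begin{lemma}\label{lem-rough}
For $1\le k<d$ there is a scheme of size at most $7.2\,d/k$ that delivers, for every $k$-dimensional $\cV$, an operator $T$ with $\frac12\le T\le\frac32$.
\end{lemma}

\begin{proof}
Let $\beta=k/d$, and let $n$ be the least integer with $\alpha:=(1-\beta)^n\le1/36$. Since $-\ln(1-\beta)\ge\beta/(1-\beta/2)$, we have $n\le(1/\beta-1/2)\ln36+1\le3.6/\beta$.

On $(\C^d)^{\otimes n}\otimes\C^r$, consider the $n$ decoders that output one of the first $n$ factors. Let $\Pi$ project onto $\cV$, and let $P_{\cV}=(I-\Pi)^{\otimes n}\otimes I$. These decoders deliver
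\[
I-P_{\cV}\ =\ \sum_{i=1}^n(I-\Pi)^{\otimes(i-1)}\otimes\Pi\otimes I .
\]
For a unitary $W$ on the whole space, add $n$ more decoders that first apply $W^*$ and then do the same. They deliver $I-WP_{\cV}W^*$.

The projection $P_{\cV}$ has relative rank $\alpha$, and $2\sqrt{\alpha(1-\alpha)}<1/3$. For all $r$ and $W$, the map $\Pi\mapsto\|P_{\cV}WP_{\cV}W^*\|$ is $2n$-Lipschitz. Apply Theorem~\ref{thm-collins} to each point of a sufficiently fine finite net of rank-$k$ projections, chosen independently of $r$. For large $r$ we obtain one unitary $W$ with $\|P_{\cV}WP_{\cV}W^*\|\le1/3$ for all $\cV$. (Nets are used in the same way in Ref.~\cite{CN}.)

Any two projections satisfy $\|P+P'\|\le1+\|PP'\|$. So $T=\frac34(2I-P_{\cV}-WP_{\cV}W^*)$ is as required.
\end{proof}

The rest of the section turns such a scheme into an exact one.

\begin{proposition}\label{prop-round}
For every scheme of size $M$ on a space of dimension $q$, there is a scheme of size at most $66M$ on a space of dimension $2^{O(\log(2q)\log(2Mq))}$ with the following property. For every $\cV$ for which the first scheme delivers some $T$ with $\frac12\le T\le\frac32$, the second delivers $I$.
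\end{proposition}

\subsection{Reducing the error at constant cost}

The first step is repetition.

\begin{lemma}\label{lem-repeat}
If a scheme delivers $T$ with $\frac12\le T\le\frac32$, then the product of ten copies of it delivers some $T'$ with $1-2^{-9}\le T'\le1$.
\end{lemma}

\begin{proof}
Let $T_i$ denote $T$ acting on the $i$th copy. Integrating the derivative of $\prod_i(I-sT_i)$ gives
\[
I-\prod_{i=1}^{10}(I-T_i)\ =\ \sum_{i=1}^{10}T_iY_i,\qquad Y_i:=\int_0^1\prod_{j\ne i}(I-sT_j)\,\mathrm ds .
\]
For $s\le2/3$, each factor of the integrand is at least $1-3s/2\ge0$. For $s\ge2/3$, each has norm at most $2/3$. Hence $Y_i\ge\frac1{15}-\frac13(\frac23)^9>0$. As $Y_i$ does not act on the $i$th copy, (F1) and (F2) show that the left side is delivered. It lies between $1-2^{-10}$ and $1+2^{-10}$. Divide it by $1+2^{-10}$.
\end{proof}

Further repetition would cost a factor $\log(1/\eta)$ in size to reach error $\eta$. To avoid this, fix $N\ge2$ and $L=6N$, and define
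\[
\ket{v_l}\ :=\ \frac1{\sqrt N}\sum_{a=0}^{N-1}e^{2\pi\mathrm i\,al/L}\ket a\ \in\ \C^N,\qquad l\in\Z_L .
\]
The vectors with $l$ in a fixed residue class modulo six form an orthonormal basis. Thus $\sum_l\proj{v_l}=6I$. The following lemma, proved in Appendix~\ref{app}, restores this identity after a set $U$ of the vectors is erased.

\begin{lemma}\label{lem-quad}
There are real numbers $w_l^U$, for $U\subseteq\Z_L$ and $l\notin U$, with these properties.
\begin{enumerate}
\item If $|U|<N$, then $\sum_{l\notin U}w_l^U\proj{v_l}=6I$. If $|U|\ge N$, then $w_l^U=1$.
\item Fix $l$. Let $U\subseteq\Z_L\setminus\{l\}$ contain each point independently, with probabilities that may differ but are at most $2^{-9}$. Then $\E\,w_l^U\ge0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-amplify}
For every scheme of size $M$ on $\cK$ and every $N\ge2$, there is a scheme of size $6M$ on $\C^N\otimes\cK^{\otimes6N}$ with the following property. If the first delivers $T$ with $1-2^{-9}\le T\le1$, then the second delivers some $T'$ with $1-2^{-5N}\le T'\le1$.
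\end{lemma}

\begin{proof}
Index the copies of $\cK$ by $\Z_L$. For $b\in\Z_6$ and $m\in[M]$, decoder $(b,m)$ measures $\C^N$ in the basis $\{\ket{v_l}:l\equiv b\pmod 6\}$. On outcome $l$, it applies $\Lambda_m$ to copy $l$ and discards everything else. Let $T_l$ denote $T$ on copy $l$. The new scheme delivers $\proj{v_l}\otimes T_lY$ for every positive $Y$ that acts only on the copies other than $l$. Define
\[
Y_l\ :=\ \sum_{U\subseteq\Z_L\setminus\{l\}}w_l^U\prod_{u\in U}(I-T_u)\prod_{u\notin U\cup\{l\}}T_u .
\]
Consider a joint eigenvector of the commuting operators $T_u$, with eigenvalues $t_u$. On it, $Y_l$ has eigenvalue $\E\,w_l^U$, where each $u\ne l$ belongs to $U$ independently with probability $1-t_u\le2^{-9}$. So $Y_l\ge0$ by Lemma~\ref{lem-quad}, and the scheme delivers
\[
T'\ :=\ \frac16\sum_l\proj{v_l}\otimes T_lY_l\ =\ \sum_{U\subseteq\Z_L}\Big(\frac16\sum_{l\notin U}w_l^U\proj{v_l}\Big)\otimes\Omega_U ,
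\]
where $\Omega_U:=\prod_{u\in U}(I-T_u)\prod_{u\notin U}T_u$.

The operators $\Omega_U$ are positive and sum to $I$. The bracket equals $I$ when $|U|<N$, and lies between $0$ and $I$ otherwise. Therefore
\[
0\ \le\ I-T'\ \le\ I\otimes\sum_{|U|\ge N}\Omega_U\ \le\ \binom{6N}N2^{-9N}\ \le\ 2^{-5N}.
\]
The third inequality is a union bound on each joint eigenvector. The last uses $\binom{6N}N\le(6^6/5^5)^N\le15^N$.
\end{proof}

\subsection{Removing the error}

Next we write the identity exactly as a \emph{difference} of delivered operators. Their norms may be large. This does no harm, because Lemma~\ref{lem-amplify} makes the error they have to cancel as small as we wish.

\begin{lemma}\label{lem-signed}
For every scheme of size $M$ on a space $\cK$ of dimension $q$, there is a scheme of size at most $6M$ on $\cK\otimes\C^M$ with the following property. If the first delivers $T$ with $\frac12\le T\le\frac32$, then the second delivers operators $D^+$ and $D^-$ with $D^+-D^-=I$ and $\|D^-\|\le72M^3q$.
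\end{lemma}

\begin{proof}
Let $\Theta$ be the channel that measures $\C^M$ in the standard basis and, on outcome $m$, applies $\Lambda_m$ to $\cK$. Let $e_1,\dots,e_M$ be the projections onto the Fourier basis vectors of $\C^M$. Let $W_1$ and $W_2$ be the generalized Pauli phase and shift operators on $\cK$. Each new decoder is $\rho\mapsto\Theta(u^*\rho u)$, where $u$ is one of the $M$ cyclic shifts of the standard basis of $\C^M$, or one of the unitaries
\[
u_{a,W}\ :=\ W\otimes e_a+I\otimes(I-e_a),\qquad a\in[M],\quad W\in\{\pm I,\pm W_1,\pm W_2\}.
\]
Since $u_{a,I}$ is the trivial shift, there are at most $6M$ decoders.

Write $T=\sum_mA_m$ with $A_m$ good for $\Lambda_m$, and put $A=\sum_mA_m\otimes\proj m$. Then $A$ is good for $\Theta$. So is every positive operator $B$ supported in $\supp A$, because $B$ is at most a multiple of $A$. The new scheme delivers $uBu^*$ for each such $B$ and each listed $u$. In particular, summing the cyclic shifts of $A$ shows that it delivers $T\otimes I$.

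For Hermitian $Y$ on $\cK$, let
\[
B_a(Y)\ :=\ M^2A\,(T^{-1}YT^{-1}\otimes e_a)\,A .
\]
This operator is supported in $\supp A$, is positive if $Y$ is, and has norm at most $9M^2\|Y\|$. Let $E_a=I\otimes e_a$. We have $E_aAE_a=\frac1MT\otimes e_a$, and hence $E_aB_a(Y)E_a=Y\otimes e_a$.

Put $\Phi_{a,W}(B)=\frac12\big(u_{a,W}Bu_{a,W}^*+u_{a,-W}Bu_{a,-W}^*\big)$. Averaging over the sign removes the off-diagonal blocks, so
\[
\Phi_{a,W}(B_a(Y))\ =\ WYW^*\otimes e_a+(I-E_a)B_a(Y)(I-E_a).
\]
The last term does not depend on $W$. It follows that
\begin{equation}\label{eq-diff}
(Y-WYW^*)\otimes I\ =\ \sum_{a=1}^M\Big[\Phi_{a,I}(B_a(Y))-\Phi_{a,W}(B_a(Y))\Big].
\end{equation}

Now let $X=I-qT/\Tr T$, which is traceless and has norm at most $2$. Let $\mathcal E_W(H)=\frac1q\sum_{i=0}^{q-1}W^iHW^{-i}$. For Hermitian $H$, telescoping gives
\[
H-\mathcal E_W(H)=Y-WYW^*,\qquad Y=\frac1q\sum_{i=0}^{q-1}\sum_{j=0}^{i-1}W^jHW^{-j},\qquad\|Y\|\le q\|H\| .
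\]
Apply this to $H=X$ with $W_1$, and to $H=\mathcal E_{W_1}(X)$ with $W_2$. Since $\mathcal E_{W_2}\mathcal E_{W_1}(X)=(\Tr X)I/q=0$, we obtain Hermitian $Y_1,Y_2$ of norm at most $2q$ with
\[
I\ =\ \frac q{\Tr T}\,T+(Y_1-W_1Y_1W_1^*)+(Y_2-W_2Y_2W_2^*).
\]
Tensor this with $I$, substitute Eq.~\eqref{eq-diff}, and split $Y_1$ and $Y_2$ into their positive and negative parts. The identity becomes a signed sum of delivered operators. There are $4M$ terms with a minus sign, each of norm at most $18M^2q$. Let $D^-$ be their sum, and $D^+$ the sum of the others.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-round}]
Let $\kappa=72M^3q$, and let $N\ge2$ be least with $2^{-5N}\le1/(\kappa+1)$. Lemmas~\ref{lem-repeat} and~\ref{lem-amplify} give a scheme of size $60M$ that delivers $T'=I-\Delta$ with $0\le\Delta\le1/(\kappa+1)$. Take its product with the scheme of Lemma~\ref{lem-signed}. As $D^+-D^-=I$,
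\[
I\otimes I\ =\ T'\otimes\Big(I-\frac{D^-}\kappa\Big)\ +\ \Delta\otimes D^+\ +\ \Big(\frac{T'}\kappa-\Delta\Big)\otimes D^- .
\]
The operators $I-D^-/\kappa$, $\Delta$, and $T'/\kappa-\Delta$ are positive. By (F1) and (F2), the product delivers the identity. Its size is at most $66M$. Its dimension is $Nq^{60N}\cdot qM$, where $N=O(\log(2Mq))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-subspace}]
The case $k=d$ needs no communication. Otherwise, Alice replaces $\cV$ by a $k$-dimensional subspace of it. Lemma~\ref{lem-rough}, Proposition~\ref{prop-round}, and (F3) give a protocol with at most $66\cdot7.2\,d/k<476\,d/k$ messages.
\end{proof}

\section{Conclusion}\label{sec-concl}

For finite families of states and unlimited finite-dimensional entanglement, we have determined the one-shot communication complexity of remote state preparation up to an additive constant.
\begin{itemize}
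\item At positive error it is the max-information smoothed by that same error, in both the average case and the worst case.
\item At zero error it is the larger of the max-information and the logarithm of the support covering number.
\end{itemize}

We do not know the best constants. By Proposition~\ref{prop-two}, the one in part 2 of Theorem~\ref{thm-main} lies between one and nine. Our protocols are not claimed to be computationally efficient, and we have bounded their entanglement only for pure states. It would be interesting to know whether an arbitrary pure state of $n$ qubits can be prepared exactly with $n+O(1)$ bits and $O(n)$ ebits.

\appendix

\section{Quadrature with erased nodes}\label{app}

Here we prove Lemma~\ref{lem-quad}. We establish a weighted sampling inequality and then dualize it. The plan of combining local polynomial approximation with a Bernstein inequality is borrowed from work on the Logvinenko--Sereda theorem, in particular Ref.~\cite{Kov}.

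Call a function $f$ on $\Z_L$ \emph{band-limited} if it is a linear combination of the characters $l\mapsto e^{\mathrm i\theta l}$ with $\theta=2\pi a/L$ and $|a|<N$. For these characters $|\theta|<\pi/3$. Write $\nabla f(l)=f(l+1)-f(l)$ and $\|f\|_1=\sum_l|f(l)|$. The first lemma is a discrete form of Bernstein's inequality.

\begin{lemma}\label{lem-bern}
If $f$ is band-limited, then $\|\nabla^mf\|_1\le\|f\|_1$ for every $m\ge1$.
\end{lemma}

\begin{proof}
As $\nabla f$ is band-limited, it suffices to treat $m=1$. Let $Z$ be the shift, $Zf(l)=f(l+1)$. Define $G_0=0$ and $G_{s+1}=\frac13Z^{-1}(Z^3-I-G_s^3)$. By induction, each $G_s$ is a contraction for $\|\cdot\|_1$.

On the character $e^{\mathrm i\theta l}$, the operator $\nabla$ acts as $\mathrm ie^{\mathrm i\theta/2}g$ with $g=2\sin(\theta/2)$. The operator $G_s$ acts as $\mathrm ie^{\mathrm i\theta/2}g_s$, where $|g_s|\le1$ and
\[
g_{s+1}\ =\ \tfrac13\big(2\sin(3\theta/2)+g_s^3\big)\ =\ g-\tfrac13(g^3-g_s^3).
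\]
Thus $|g-g_{s+1}|\le\frac13(g^2+|g|+1)\,|g-g_s|$. For $|\theta|<\pi/3$ we have $|g|<1$, so $g_s\to g$. Hence $G_sf\to\nabla f$, and the claim follows.
\end{proof}

Next we construct local interpolation formulas that avoid a given set. A \emph{pattern of order} $j\ge0$ is a $j$-element subset $D$ of $\{\pm1,\dots,\pm3j\}$. There are $\binom{6j}j\le15^j$ such patterns. Let
\[
Y_D\ :=\ \{y\in\Z:|y|\le3j+3\}\setminus D,\qquad\qquad c_j\ :=\ \tfrac1{20}\big(\tfrac23\big)^j .
\]

\begin{lemma}\label{lem-local}
For every pattern $D$ of order $j$ there are real numbers $a_D(y)$, $y\in Y_D$, with $a_D(0)=1$ and $\sum_y|a_D(y)|\le2^{5j+6}c_j$, such that every function $h$ on $\Z$ satisfies
\[
\Big|\sum_{y\in Y_D}a_D(y)h(y)\Big|\ \le\ c_j\sum_{i=0}^j\big|\nabla^{5j+6}h(i-3j-3)\big| .
\]
\end{lemma}

\begin{proof}
Put $m=5j+6$, so that $|Y_D|=m+1$. For a set $Y$ of $m+1$ integers, the divided difference of $h$ on $Y$ is
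\[
h[Y]\ =\ \sum_{y\in Y}\frac{h(y)}{\prod_{y'\in Y\setminus\{y\}}(y-y')} .
\]
For consecutive integers, $h[\{y,\dots,y+m\}]=\nabla^mh(y)/m!$.

We recall the standard reduction to consecutive nodes. Suppose an integer $t\notin Y$ lies between $\min Y$ and $\max Y$, and let $Y'=Y\cup\{t\}$. For $b\in Y'$,
\[
h[Y'\setminus\{b\}]\ =\ \sum_{y\in Y'}\frac{(y-b)\,h(y)}{\prod_{y'\in Y'\setminus\{y\}}(y-y')} ,
\]
which is affine in $b$. So $h[Y]$ is a convex combination of $h[Y'\setminus\{\min Y\}]$ and $h[Y'\setminus\{\max Y\}]$. Both sets have smaller diameter than $Y$. By induction, $h[Y_D]$ is a convex combination of the numbers $\nabla^mh(i-3j-3)/m!$, $0\le i\le j$, with coefficients independent of $h$.

Define $a_D$ by
\[
\sum_ya_D(y)h(y)\ =\ h[Y_D]\prod_{y\in Y_D\setminus\{0\}}(-y),
\]
so that $a_D(0)=1$. We have $\prod_{y\in D}|y|\ge\lfloor j/2\rfloor!\,\lceil j/2\rceil!\ge j!/2^j$. Therefore
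\[
\frac1{m!}\prod_{y\in Y_D\setminus\{0\}}|y|\ \le\ b_j\ :=\ \frac{2^j\,((3j+3)!)^2}{j!\,(5j+6)!} .
\]
Now $b_0=1/20$, and
\[
\frac{b_{j+1}}{b_j}=\frac{2(3j+4)}{j+1}\cdot\frac{3j+5}{5j+8}\cdot\frac{3j+4}{5j+7}\cdot\frac{3j+5}{5j+9}\cdot\frac{3j+6}{5j+10}\cdot\frac{3j+6}{5j+11}\ \le\ 8\cdot\frac58\cdot\Big(\frac35\Big)^4\ <\ \frac23 .
\]
Hence $b_j\le c_j$, which proves the displayed inequality of the lemma. The bound on $\sum_y|a_D(y)|$ follows because the absolute values of the coefficients of $\nabla^m$ sum to $2^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-quad}]
Suppose first that $|U|<N$. For $u\in U$, let $j(u)$ be the least $j\ge0$ such that $u+y\in U$ for at most $j$ of the offsets $y$ with $0<|y|\le3j+3$. When $j\le N-2$, the integers $y$ with $|y|\le3j+3$ are distinct modulo $L$. Since $|U\setminus\{u\}|\le N-2$, it follows that $j(u)\le N-2$.

Let $D(u)$ be the set of offsets $y$ with $0<|y|\le3j(u)+3$ and $u+y\in U$. It has at most $j(u)$ elements. By minimality of $j(u)$, at least $j(u)$ of them satisfy $|y|\le3j(u)$. So $D(u)$ is a pattern of order $j(u)$, and $u+y\notin U$ for all $y\in Y_{D(u)}\setminus\{0\}$. For $l\notin U$ define
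\[
F_l(U)\ :=\ \sum_{u\in U}\ \sum_{y\in Y_{D(u)}:\ u+y=l}|a_{D(u)}(y)| .
\]

\emph{The sampling inequality.} Let $f$ be band-limited. Apply Lemma~\ref{lem-local} to $h(y)=f(u+y)$ with $D=D(u)$ and $j=j(u)$:
\[
|f(u)|\ \le\ \sum_{y\in Y_D\setminus\{0\}}|a_D(y)|\,|f(u+y)|\ +\ c_j\sum_{i=0}^j\big|\nabla^{5j+6}f(u+i-3j-3)\big| .
\]
Sum over $u\in U$. For fixed $j$ and $i$, distinct $u$ give distinct points $u+i-3j-3$. By Lemma~\ref{lem-bern}, the last terms therefore add up to at most $\sum_j(j+1)c_j\|f\|_1=\frac9{20}\|f\|_1$. So
\[
\sum_{u\in U}|f(u)|\ \le\ \sum_{l\notin U}F_l(U)\,|f(l)|+\frac9{20}\|f\|_1 .
\]
Moving the part of $\|f\|_1$ that comes from $U$ to the left side gives
\begin{equation}\label{eq-sampling}
\sum_{u\in U}|f(u)|\ \le\ \sum_{l\notin U}\frac{20F_l(U)+9}{11}\,|f(l)| .
\end{equation}

\emph{The weights.} By Eq.~\eqref{eq-sampling}, on real band-limited functions the functional $f\mapsto\sum_{u\in U}f(u)$ is bounded by a weighted $\ell_1$ norm of the values outside $U$. By the Hahn--Banach theorem it equals $\sum_{l\notin U}\gamma_lf(l)$ for some real numbers with $|\gamma_l|\le(20F_l(U)+9)/11$. Put $w_l^U=1+\gamma_l$. Then $\sum_{l\notin U}w_l^Uf(l)=\sum_{l\in\Z_L}f(l)$.

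For every Hermitian $X$ on $\C^N$, the function $f(l)=\bra{v_l}X\ket{v_l}$ is real and band-limited. Hence $\sum_{l\notin U}w_l^U\proj{v_l}=6I$. For $|U|\ge N$, put $w_l^U=1$ and $F_l(U)=0$. This proves part 1, and for every $U$ we have
\begin{equation}\label{eq-w}
w_l^U\ \ge\ \frac{2-20F_l(U)}{11} .
\end{equation}

\emph{The average.} Let $\delta=2^{-9}$, fix $l$, and let $U$ be random as in part 2. Consider a pattern $D$ of order $j\le N-2$ and an offset $y\in Y_D$. The pair $(D,y)$ contributes $|a_D(y)|$ to $F_l(U)$ at most once. It does so only if $U$ contains the point $u=l-y$ and the $j$ points of $u+D$. These $j+1$ points are distinct, so this has probability at most $\delta^{j+1}$. By Lemma~\ref{lem-local},
\[
\E\,F_l(U)\ \le\ \sum_{j\ge0}15^j\,\delta^{j+1}\,2^{5j+6}c_j\ =\ \frac{16\,\delta}5\sum_{j\ge0}(320\,\delta)^j\ =\ \frac1{60} .
\]
Together with Eq.~\eqref{eq-w}, this gives $\E\,w_l^U>0$.
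\end{proof}

\end{document}
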